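# Assigning tasks to agents under time conflicts: nearly tight exponents for cliquewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each task needs two agents and that $k\ge 2$ time slots are available. Scheduling as many tasks as possible is then the maximum $k$-edge-colorable subgraph problem. For $k=2$, Aloisio and Mkrtchyan solved it in time $n^{16h^2-14h+O(1)}$ on $n$-vertex graphs given with a cliquewidth expression on $h$ labels, and left its fixed-parameter tractability open. With the expression given, we solve it for every $k$ in time $g(k)\,n^{h+2}\log^{O(1)}n$, where $g$ depends on $k$ only. For every fixed $k\geq 2$, we prove that the problem is W[2]-hard with respect to $h$. We also prove that, for $h\ge19$, the Strong Exponential Time Hypothesis excludes time $O(n^{h-16-\varepsilon})$. Under this hypothesis, the optimal exponent is therefore $h$ up to an absolute additive constant. If agents may be unavailable in some slots, it becomes $kh\pm O(k)$.

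## 1. Introduction

A set of agents has to carry out a set of tasks within $k$ time slots. Each task involves two specified agents, and no agent can work on two tasks in the same slot. The goal is to execute as many tasks as possible. If agents are vertices, tasks are edges and slots are colors, we are looking for $k$ pairwise disjoint matchings of maximum total size. For one slot this is the maximum matching problem. For two slots it is already NP-hard.

Aloisio and Mkrtchyan [1] studied the case of two slots under a range of structural parameters. For cliquewidth, they gave an algorithm whose exponent is quadratic in the width. It is also the one parameter whose status is left open in their table of results.

We determine this exponent for every fixed $k\ge2$, up to an additive constant and assuming the Strong Exponential Time Hypothesis (SETH). A natural dynamic program would keep at least one counter for every label and every color. We show that one counter per label is enough, because some optimal solution uses the colors almost equally in all label classes of the expression at once. We then show that essentially none of these counters can be saved.

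Section 2 fixes the notation and lists the results, and Section 3 discusses earlier work. Section 4 contains the structural lemmas and Section 5 the algorithm. The lower bounds are proved in Section 6. Section 7 treats agents with restricted availability, and Section 8 closes with open questions.

## 2. Problem definition

Input graphs are finite and simple. We write $G=(V,E)$, $n=|V|$ and $[k]=\{1,\dots,k\}$, and we assume $k\ge2$ throughout. The largest number of edges in a $k$-edge-colorable subgraph of $G$ is denoted by $\nu_k(G)$.

**Problem 1** (Maximum $k$-edge-colorable subgraph). Given $G$ and $k$, find pairwise disjoint matchings $M_1,\dots,M_k$ of $G$ of total size $\nu_k(G)$.

Our lower bounds hold for the decision version, which asks whether $\nu_k(G)\ge\theta$ for a given $\theta$.

An *$h$-expression* builds a graph with vertex labels in $[h]$ by four operations:

- i) creating a labeled vertex;
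- ii) taking a disjoint union;
- iii) *joining* two distinct labels $i,j$, that is, adding all edges between vertices labeled $i$ and vertices labeled $j$;
- iv) renaming label $i$ to $j$.

The cliquewidth of $G$ is the least $h$ for which $G$ has an $h$-expression. An expression is *linear* if one operand of each union is a single vertex. As usual (see [5]), we take $h\le n$ and assume that expressions have $O(h^2n)$ operations.

We also assume that every edge is created by exactly one join. Indeed, if a later join creates an edge of an earlier join again, then it creates all edges of that join again, and the earlier join can be deleted.

The Exponential Time Hypothesis (ETH) says that 3-SAT on $\nu$ variables cannot be solved in time $2^{o(\nu)}$. SETH implies that CNF-SAT cannot be solved in time $(2-\varepsilon)^\nu$ times a polynomial, for any $\varepsilon>0$. We refer to [6] for these hypotheses and for the classes FPT and W[2].

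Table 1 lists our results. The notation $\tilde O$ hides a factor $\log^{O(1)}n$ with an absolute exponent, and $g$ denotes a computable function of $k$ alone.

**Table 1.** An $h$-expression is part of the input, except in Corollary 1. Lower bounds hold for every fixed $k\ge 2$.

| Result | Setting | Bound |
|---|---|---|
| [1, Theorem 9] | $k=2$ | $O(h^2n^{16h^2-14h-1}(n+\lvert E\rvert))$ |
| Theorem 1 | any $k$ | $g(k)\,\tilde O(n^{h+2})$ |
| Corollary 1 | any $k$, cliquewidth $h$, no expression | $2^{O(h^{10})}n^2+g(k)\,\tilde O(n^{2h+2})$ |
| Theorem 2 | parameter $h$ | W[2]-hard; not $f(h)n^{o(h)}$ under ETH |
| Theorem 2 | fixed $h\ge19$ | not $O(n^{h-16-\varepsilon})$ under SETH |
| Theorem 3 | restricted availability | $g(k)\,\tilde O(n^{kh+k+1})$ |
| Theorem 3 | restricted availability, fixed $h\ge29$ | not $O(n^{k(h-27)-\varepsilon})$ under SETH |

## 3. Motivation and related work

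Besides scheduling, Problem 1 models frequency assignment in point-to-point networks [1]. Its NP-hardness for $k=2$ follows from Holyer's theorem [14], and its approximability was studied by Feige, Ofek and Wieder [9]. The parameterized study begun in [1] was continued by Mkrtchyan [17]. Agrawal et al. [2] considered vertex cover number and solution size, and Grüttemeier, Komusiewicz and Morawietz [12] considered distance to low-degree graphs. For cliquewidth, we know of no earlier improvement on [1, Theorem 9] and of no earlier hardness result.

**Cliquewidth related work.** Counting vertices in label classes is the standard way to handle edge problems on an expression, and it is also the approach of [1]. For Max-Cut, Edge Dominating Set and Hamiltonian Cycle, the optimal running time under ETH is $n^{\Theta(h)}$ [3, 10, 11]. For packing cliques of size $d\ge3$, Bojikian and Kratsch [4] showed that it is $n^{\Theta(h^{d-1})}$. These results determine the exponent up to a constant factor, whereas ours does so up to an additive constant.

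**Earlier ideas used here.** Evening out color classes two at a time is classical in equitable edge coloring; see de Werra [8], and also [9]. The new point in Section 4 is to balance all classes of an expression simultaneously while keeping the matchings disjoint.

Our reduction uses label classes as unary counters, in the spirit of [10, 11]. It checks one constraint per layer as in [16], and it groups variables as Pătraşcu and Williams [18] do. It passes through matchings with conflicting pairs of edges, which were studied by Darmann et al. [7]. For $k=2$, our conflict gadget is an odd cycle, and forbidden cycles are a known source of hardness for 2-factors [13]. The use of $K_{k,k}$ minus an edge to transmit a color is standard.

## 4. Some auxiliary results

We use two classical theorems (see [19]). By Petersen's theorem, a $2r$-regular multigraph, with loops allowed and counted twice, decomposes into $r$ spanning 2-regular subgraphs. By Kőnig's theorem, a bipartite graph of maximum degree at most $k$ is $k$-edge-colorable.

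Fix an $h$-expression of $G$ and view it as a rooted tree. Let $G_t=(V_t,E_t)$ be the labeled graph built at node $t$. A *class* at $t$ is a nonempty set consisting of all vertices of $G_t$ with a given label. Classes at different nodes are regarded as different, even when they are equal as sets. A class at a non-root node is contained in one class at the parent node, called its *parent*.

An edge is *pending* at a class $X$ of node $t$ if it has an end in $X$ and does not belong to $E_t$. Vertices of $X$ share a label at all ancestors of $t$, which gives the following property.

> **(P)** Let $xy$ be pending at $X$, with $x\in X$. Then $y\notin X$. For every $x'\in X$, the pair $x'y$ is an edge, it is pending at $X$, and it is created by the same join as $xy$.

Let $xy$ be created by a join with child $s$. The *route* of $xy$ lists the classes containing $x$ from the leaf of $x$ up to $s$, and then the classes containing $y$ from $s$ down to the leaf of $y$. These are exactly the classes at which $xy$ is pending.

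A *system* is a tuple $M=(M_1,\dots,M_k)$ of matchings, not necessarily disjoint. Its *size* is $\sum_c|M_c|$. The *load* $\ell_c(X)$ is the number of edges of $M_c$ pending at $X$.

An edge of $M_c$ is *$c$-movable* if it is pending at some class $X$ with $\ell_c(X)\ge 2k$. The system is *admissible* if, for all $c\ne d$, every edge of $M_c\cap M_d$ is $c$-movable or $d$-movable. Disjoint systems are admissible.

**Lemma 1.** *Every admissible system can be turned into a disjoint system with the same loads, in which each $M_c$ covers the same vertices as before. This takes time $(kh)^{O(1)}\tilde O(n^2)$.*

*Proof.* Let $xy\in M_c\cap M_d$ with $c\ne d$. By symmetry, suppose that $xy$ is pending at a class $X$ with $x\in X$ and $\ell_c(X)\ge2k$. At least $2k-1$ other edges $x'y'$ of $M_c$, with $x'\in X$, are pending at $X$. For each of them, $xy'$ and $x'y$ are edges of $G$ by (P), and neither belongs to $M_c$.

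Each of the other $k-1$ matchings has at most one edge at $x$ and at most one at $y$. Hence we can choose $x'y'$ so that neither $xy'$ nor $x'y$ belongs to any matching. Replace $xy,x'y'$ in $M_c$ by $xy',x'y$.

We check that loads do not change. For a class $Y$ at node $t$, the load $\ell_c(Y)$ counts the vertices of $Y$ whose $M_c$-edge is created strictly above $t$. By (P), the creating join is unchanged for $y$ and $y'$, while $x$ and $x'$ exchange their joins. Both joins are strictly above the node of $X$, so the exchange is irrelevant if $t$ is that node or lies below it. For any other $t$, the class $Y$ contains both of $x,x'$ or neither.

The two new edges belong to one matching only, so the system stays admissible. Its size is unchanged, and $|\bigcup_a M_a|$ increases because $xy$ remains in $M_d$. Thus at most $kn/2$ replacements are needed. Each is found by scanning the classes and the matchings. ∎

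The next lemma balances two colors in all classes at once.

**Lemma 2.** *Let $M$ be a disjoint system and let $c\neq d$. There is a disjoint system of the same size whose loads $\ell'$ satisfy, for every class $X$,*
$$\ell'_c(X)+\ell'_d(X)=\ell_c(X)+\ell_d(X),\qquad |\ell'_c(X)-\ell'_d(X)|<8k,$$
*and $\ell'_a(X)=\ell_a(X)$ for all $a\notin\{c,d\}$.*

*Proof.* Start with the edge-colored graph $(V,M_c\cup M_d)$. Subdivide each edge by one new vertex for each class of its route, in order, keeping its color. Call the new vertices *points* and the resulting graph $W$.

A point of class $X$ has two edges of the same color. Its *lower* edge leads towards the end of the subdivided edge that lies in $X$, and the other is its *upper* edge. Every edge of $W$ has one of three types:

1. It connects a vertex $v\in V$ to a point of the leaf class of $v$, and is the lower edge of that point.
2. It is the upper edge of a point of a class $X$ and the lower edge of a point of the parent of $X$.
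3. It is the upper edge of two points, whose classes are at the same node and are joined by the parent of that node.

*Cutting.* In every class, and for each of the two colors, group the points of that color into *packets* of exactly $4k$ points, leaving fewer than $4k$ points over. Split each point in a packet into two vertices of degree one: a lower stub with its lower edge, and an upper stub with its upper edge. Each packet now has a lower *side* and an upper *side*, each consisting of $4k$ stubs of one color.

The graph has maximum degree at most two. Call its components *strands*. A strand contains at most two stubs.

*Recoloring.* Form a multigraph $\Gamma$ whose vertices are the sides. A strand with two stubs gives an edge between the sides containing them. The total number of stubs is even, so the number of strands with one stub is even. Pair these strands arbitrarily, and let each pair give one edge between the sides containing its two stubs.

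The multigraph $\Gamma$ is $4k$-regular. By Petersen's theorem, it has a $2k$-regular spanning subgraph. Exchange the colors $c$ and $d$ on all strands corresponding to the edges of this subgraph.

Every side now has $2k$ stubs of each color. Since whole components were recolored, each vertex of $V$ still meets each color at most once, and each uncut point still has two edges of the same color.

*Gluing.* In each packet, pair the lower stubs with upper stubs of the same color, and identify each pair into a *glued* point. Every class has as many points as before, and every edge keeps its type.

From any point, following upper edges leads to an edge of type 3, and following lower edges leads to a vertex of $V$ in the class of that point. Hence the graph decomposes into monochromatic paths with ends in $V$, one for each edge of type 3. The ends of such a path lie in two classes that are joined. They therefore form an edge of $G$, and the path follows the route of that edge.

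These edges form matchings $M'_c$ and $M'_d$, with $|M'_c|+|M'_d|=|M_c|+|M_d|$. Put $M'_a=M_a$ for the other colors. The load $\ell'_c(X)$ is the number of points of class $X$ and color $c$, and likewise for $d$. Each packet contributes equally to both colors, and fewer than $8k$ points of $X$ are outside packets. This gives the required equalities and inequality.

Finally, a path through a glued point of $X$ represents an edge that is movable in its color, since $\ell'_c(X),\ell'_d(X)\ge2k$. The paths without glued points are original paths of $W$, possibly recolored. They represent distinct edges of $M_c\cup M_d$, none of which belongs to another $M_a$. Thus $M'$ is admissible, and Lemma 1 makes it disjoint without changing its size or loads. ∎

Set $B=k^22^{k+2}$. A system is *balanced* if $|\ell_c(X)-\ell_d(X)|\le B$ for all classes $X$ and all colors $c,d$.

**Lemma 3.** *There is a balanced disjoint system of size $\nu_k(G)$.*

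*Proof.* Start with a disjoint system of size $\nu_k(G)$. A *round* applies Lemma 2 to the pairs $(1,2),(1,3),\dots,(1,k)$, in this order. Fix a class, and let $D$ be the difference between its largest and smallest loads before a round.

Suppose first that each step replaced the two loads by their exact average. Every final load would then be a convex combination of the initial loads, with weight at least $2^{1-k}$ on the first. Any two final loads would differ by at most $(1-2^{1-k})D$.

An actual step differs from exact averaging by less than $4k$ in each coordinate, and averaging does not increase distances in the maximum norm. So the accumulated error is at most $4k(k-1)$ per coordinate. The difference $D'$ after the round satisfies
$$D'\le(1-2^{1-k})D+8k(k-1).$$
The fixed point of this contraction is $k(k-1)2^{k+2}<B$. Initially $D\le n$ in every class, so after sufficiently many rounds the system is balanced. ∎

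By Lemmas 1 and 3, **$\nu_k(G)$ is the maximum size of a balanced admissible system.** This is the quantity that we compute.

## 5. A dynamic programming algorithm for cliquewidth

A *partial solution* at node $t$ consists of a system $M$ in $G_t$ and a set of *requests* $(v,c)\in V_t\times[k]$, where $v$ is not covered by $M_c$. A request promises an edge of color $c$ at $v$, to be created later. The size of a partial solution is the size of $M$.

For a class $X$ at a node $s$ in the subtree of $t$, define $\ell_c(X)$ as the number of vertices of $X$ that either request $c$ or are covered by $M_c\setminus E_s$. We require a partial solution to be balanced and admissible with respect to these loads. At the root, the partial solutions without requests are exactly the balanced admissible systems.

To restrict a partial solution to a child $s$, keep its edges and requests in $G_s$, and replace each edge created at $t$ by requests at its ends. This preserves all loads in the subtree of $s$, so it gives a partial solution at $s$. Conversely, when partial solutions of the children are extended to $t$, only two conditions need checking: balance in the classes at $t$, and admissibility of the edges created at $t$.

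A request $(v,c)$ is *free* if $v$ belongs to a class $X$ in the subtree of $t$ with $\ell_c(X)\ge2k$. Otherwise it is *tied*. Let $T(v)$ be the set of colors of the tied requests of $v$. The *signature* of a partial solution records, for each label $i$:

- the loads $\ell_{i,1},\dots,\ell_{i,k}$ of the class with label $i$ at $t$, taken as zero if there is no such class;
- the multiset $\mathcal T_i$ of the nonempty sets $T(v)$, for $v$ in that class.

For each signature $\sigma$, we compute the maximum size $f(t,\sigma)$ of a partial solution with that signature, or $-\infty$ if there is none.

**Number of signatures.** Call $a_i=\ell_{i,1}$ the *counter* of label $i$. Call the differences $\ell_{i,c}-a_i$ and the multisets $\mathcal T_i$, over all labels, the *shape*. Counters and shape determine the signature.

Each difference lies in $[-B,B]$. Each color occurs in fewer than $2k$ members of $\mathcal T_i$, so $\mathcal T_i$ can be written as a word of length at most $4k^2$ over the colors and a separator. Hence there are $2^{O(hk^2\log k)}$ shapes.

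If $n_i$ vertices of $G_t$ have label $i$, then $0\le a_i\le n_i$. By the inequality of arithmetic and geometric means, the number of counter vectors is at most
$$\prod_{i=1}^h(n_i+1)\le R:=(1+n/h)^h.$$

To *normalize* a proposed signature, first discard it if its loads are not balanced. Then, whenever $\ell_{i,c}\ge2k$, delete $c$ from all members of $\mathcal T_i$ and remove empty members. In each operation below, we keep the largest value obtained for each normalized signature.

**Operation i), creation.** The new vertex may request any subset of $[k]$. All its requests are tied, and the value is zero.

**Operation ii), union.** For each label, add the loads of the two children and unite their multisets. Normalize the result and add the two values.

To do this quickly, fix one shape for each child. For that child $s$ and that shape, form the polynomial
$$\sum_{\sigma} z_0^{f(s,\sigma)}z_1^{a_1}\cdots z_h^{a_h},$$
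where the sum runs over signatures of this shape with finite value, and $a_1,\dots,a_h$ are the counters of $\sigma$. Multiply the two polynomials. The coefficients are nonnegative, so nothing cancels. For each counter vector, the largest exponent of $z_0$ in the product is the best combined value. This counter vector and the two shapes determine the new signature.

The product has degree at most $kn/2$ in $z_0$ and at most $n_i$ in $z_i$. Kronecker substitution and fast multiplication compute it in time $knR\log^{O(1)}(knR)$.

**Operation iii), join of labels $i$ and $j$.** For each color $c$, we pair some $c$-requests of label $i$ with equally many $c$-requests of label $j$, and turn the pairs into edges of $M_c$. Let $q_c$ be the number of pairs. Any such pairing keeps $M_c$ a matching, and none of the new edges existed before the join.

A new edge $xy$ of color $c$ is pending exactly at the classes below the join that contain $x$ or $y$. Thus it is $c$-movable if and only if $(x,c)$ or $(y,c)$ is free. Admissibility therefore fails precisely when some pair $xy$ receives two colors and all four requests involved are tied.

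For a signature of the child, number the members of $\mathcal T_i$ and $\mathcal T_j$. A *pattern* specifies, for each tied request of these labels, whether it is unused, paired with a free request, or paired with a specified tied request of the same color on the other side. We consider only consistent patterns in which no two members are paired with each other in two colors. There are fewer than $4k^2$ tied requests involved, so there are $2^{O(k^2\log k)}$ patterns.

Let $r_c$ be the number of pairs of color $c$ prescribed by the pattern. Let $u_{i,c}$ and $u_{j,c}$ be the numbers of tied $c$-requests that it uses on the two sides. The pattern and the vector $(q_c)$ can be realized if and only if, for every $c$:

- $q_c\ge r_c$;
- label $i$ has at least $q_c-u_{i,c}$ free $c$-requests, and label $j$ has at least $q_c-u_{j,c}$.

These conditions depend only on the signature, since the number of free requests is the load minus the number of tied ones. When they hold, subtract $q_c$ from $\ell_{i,c}$ and $\ell_{j,c}$, delete the used tied requests, normalize, and add $\sum_c q_c$ to the value.

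The loads must be balanced both before and after the join, so $|q_c-q_1|\le2B$. It is therefore enough to try $(n+1)(4B+1)^{k-1}$ vectors $(q_c)$.

**Operation iv), renaming $i$ to $j$.** Add the loads of $i$ to those of $j$, unite the two multisets, clear label $i$, and normalize. The value does not change.

This gives the main upper bound.

**Theorem 1.** *Given $k\ge2$ and an $h$-expression of $G$, Problem 1 can be solved deterministically in time*
$$2^{O(hk^2\log k)}\,(1+n/h)^h\;\tilde O(n^2).$$
*In particular, it can be solved in time $g(k)\,\tilde O(n^{h+2})$, for a computable function $g$ that does not depend on $h$.*

*Proof.* Every partial solution restricts to partial solutions of the children. For each operation, we have shown that the available extensions, their signatures and their gains in size depend only on the signatures of the children. By induction, the tables contain the values $f(t,\sigma)$. The entry at the root with all loads zero is $\nu_k(G)$, by Lemmas 1 and 3.

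There are $O(h^2n)$ nodes, and each takes time $2^{O(hk^2\log k)}R\,\tilde O(n)$. An optimal admissible system is recovered by tracing back through the tables. At a union, for each pair of shapes, we scan one child's table and look up the complementary counters in the other. Lemma 1 then makes the system disjoint. Both steps fit within the stated time.

For the last claim, write the first factor as $C^h$, with $C$ depending only on $k$. Since $h\le n$,
$$C^h(1+n/h)^h\le(2C/h)^h\,n^h\le e^{2C}n^h.\qquad ∎$$

Kwon [15, Theorem 1.1] gives an algorithm that, in time $2^{O(h^{10})}n^2$, either reports that the cliquewidth exceeds $h$ or constructs a $2h$-expression. Trying $h=1,2,\dots$ removes the need for an expression in the input, at the price of a larger exponent.

**Corollary 1.** *On graphs of cliquewidth $h$, Problem 1 can be solved in time $2^{O(h^{10})}n^2+g(k)\,\tilde O(n^{2h+2})$ without a given expression. In particular, for every fixed $h$, it is FPT with respect to $k$.*

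## 6. Lower bounds for cliquewidth

We reduce from the following form of Set Cover.

**Problem 2.** Given $w$ families of subsets $S_{i,0},\dots,S_{i,N}$ of $[m]$, for $i\in[w]$, can we choose one set from each family so that the chosen sets cover $[m]$?

We assume $N,m\ge1$. The reduction has two steps.

### 6.1. Perfect matchings with conflicts

We construct a graph $H$ together with pairs of edges, called *conflicts*. Each edge will belong to at most one conflict. A matching is *conflict-free* if it contains at most one edge of each conflict.

For every $j\in[m]$ and $i\in[w]$, there is a *row* $(j,i)$. It consists of:

- a path $v_0u_1v_1\cdots u_{2N}v_{2N}$;
- for each $r\in[2N]$, a further path $\alpha_r\beta_r\gamma_r\delta_r$, called a *carrier*, with *entry* $\alpha_r$ and *exit* $\delta_r$;
- for each $r\in[2N]$, the conflicts $\{v_{r-1}u_r,\ \alpha_r\beta_r\}$ and $\{u_rv_r,\ \beta_r\gamma_r\}$.

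For each $i$, we add two boundary rows $(0,i)$ and $(m+1,i)$, each consisting of $N$ disjoint edges. All vertices of the first are exits, and all vertices of the second are entries. For $0\le j\le m$, every exit of row $(j,i)$ is adjacent to every entry of row $(j+1,i)$.

Finally, for each $j\in[m]$, we add a vertex $s_j$ and $w-1$ *fillers*. The fillers are adjacent to all vertices $v_r$ in the rows $(j,1),\dots,(j,w)$. The vertex $s_j$ is adjacent to $v_{2p}$ in row $(j,i)$ whenever $j\in S_{i,p}$. Note that $|V(H)|$ is even.

**Lemma 4.** *The graph $H$ has a conflict-free perfect matching if and only if the instance of Problem 2 has a solution.*

*Proof.* Take a conflict-free perfect matching. A carrier is either *idle*, meaning that it uses $\alpha_r\beta_r$ and $\gamma_r\delta_r$, or *active*, meaning that it uses $\beta_r\gamma_r$. The entry and exit of an active carrier are matched to the preceding and following rows. Hence, for fixed $i$, all rows $(j,i)$ with $j\in[m]$ have the same number $b_i$ of active carriers.

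In such a row, the vertices $u_r$ must be matched along their path. So exactly one vertex $v_b$ is matched outside the path. The matching then uses $v_{r-1}u_r$ for $r\le b$, and $u_rv_r$ for $r>b$. The conflicts force carrier $r$ to be active exactly when $r\le b$. Thus $b=b_i$.

Each $s_j$ is matched to a vertex $v_{2p}$ in a row $(j,i)$ with $j\in S_{i,p}$, and then $b_i=2p$. Choosing $S_{i,b_i/2}$ whenever $b_i$ is even, and any set otherwise, gives a cover.

Conversely, suppose that the sets $S_{i,p_i}$ cover $[m]$. In each row $(j,i)$ with $j\in[m]$, match the long path except for $v_{2p_i}$, and activate exactly the first $2p_i$ carriers. In each boundary row of family $i$, use $N-p_i$ of its edges. Consecutive rows have $2p_i$ unmatched exits and $2p_i$ unmatched entries, which we match to each other.

For each $j$, match $s_j$ to $v_{2p_i}$ in a row $(j,i)$ with $j\in S_{i,p_i}$. Match the fillers to the remaining vertices of the other $w-1$ rows. The result is a conflict-free perfect matching. ∎

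### 6.2. Enforcing conflicts by edge colors

Replace every edge $xy$ that belongs to a conflict by a path $x\,x^*\,a\,b\,y^*\,y$. Call $ab$ its *middle edge* and $a,b$ *terminals*. Let $H'$ be the resulting graph.

A perfect matching of $H'$ uses either the three edges $xx^*,ab,y^*y$ of this path or the other two. So perfect matchings of $H$ and $H'$ correspond bijectively, with $xy$ used if and only if $ab$ is used.

A *link* between vertices $x$ and $y$ consists of two new sets $L,L'$, each of size $k-1$, and all edges between $x$ and $L$, between $L$ and $L'$, and between $L'$ and $y$. It is a copy of $K_{k,k}$ without the edge $xy$.

In any $k$-edge-coloring of a link, *the color missing at $x$ is also missing at $y$*. Indeed, every color appears at every vertex of $L\cup L'$. The color missing at $x$ must match $L$ into $L'$, and so it has no edge at $y$.

We obtain $G$ from $H'$ as follows.

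- For each conflict, with middle edges $ab$ and $a'b'$, add new vertices $z,z_1,z_2$ and edges $zz_1,zz_2$. Add links between $z_1$ and $a$, between $b$ and $a'$, and between $b'$ and $z_2$. Together with the two middle edges, these form the *ring* of the conflict.
- Attach $k-1$ new pendant vertices to every non-terminal vertex of $H'$.

Let $V^+$ and $E^+$ be the sets of added vertices and edges. Every vertex of $V^+$ has degree at most $k$, every edge of $E^+$ has an end in $V^+$, and every vertex of $H'$ meets exactly $k-1$ edges of $E^+$. Put
$$\theta=|E^+|+|V(H')|/2.$$

**Lemma 5.** *We have $\nu_k(G)\ge\theta$ if and only if $H$ has a conflict-free perfect matching.*

*Proof.* The degree sum of any $k$-edge-colorable subgraph is at most
$$k|V(H')|+\sum_{v\in V^+}d_G(v)=|V(H')|+2|E^+|=2\theta.$$
If the subgraph has at least $\theta$ edges, then equality holds. It therefore consists of $E^+$ and a perfect matching of $H'$.

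Suppose that it contains both middle edges of a conflict. By the property of links, the edges $zz_1$, $ab$, $a'b'$ and $z_2z$ all have the same color. This is impossible at $z$. So the corresponding perfect matching of $H$ is conflict-free.

Conversely, take the perfect matching of $H'$ corresponding to a conflict-free perfect matching of $H$, and add $E^+$. This gives $\theta$ edges and maximum degree at most $k$.

A non-terminal vertex of $H'$ lies on no cycle of this subgraph, since all but one of its neighbors are pendant. Hence every cycle lies in a ring. Every ring misses a middle edge, so every cycle lies in a single link, and links are bipartite. The subgraph is therefore bipartite, and Kőnig's theorem colors it with $k$ colors. ∎

**Lemma 6.** *The graph $G$ has $n=O(kwmN)$ vertices. It can be constructed, together with a linear $(w+16)$-expression of length $O(n)$, in time $\tilde O(n^2)$.*

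*Proof.* The vertex count follows from the construction. We use the following labels:

- a counter label $i$ for each $i\in[w]$;
- four labels called *next*, *dead*, *selector* and *filler*;
- seven *cell* labels and five *work* labels.

The label *dead* takes part in no join. To *retire* vertices means to rename their label to *dead*.

To *introduce* a non-terminal vertex of $H'$, create it with a work label and create its pendant vertices with a second work label. Join the two labels, retire the pendant vertices, and give the vertex its intended label.

First build each row $(0,i)$, one edge at a time, using two cell labels and renaming both to $i$. Then process $j=1,\dots,m$. Introduce $s_j$ and the fillers with their respective labels, and build the rows $(j,i)$ one after another.

When row $(j,i)$ starts, label $i$ holds exactly the exits of row $(j-1,i)$. Introduce $v_0$ with a cell label, and join it to the fillers and, if required, to $s_j$. For $r=1,\dots,2N$, do the following.

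1. Introduce $u_r,v_r,\alpha_r,\beta_r,\gamma_r,\delta_r$ with the six cell labels not held by $v_{r-1}$.
2. Add $\gamma_r\delta_r$. Join $\alpha_r$ to label $i$. Join $v_r$ to the fillers and, if required, to $s_j$.
3. Build the rings and subdivided edges of the two conflicts with index $r$, as described below.
4. Rename the label of $\delta_r$ to *next*, and retire $v_{r-1},u_r,\alpha_r,\beta_r,\gamma_r$.

At the end of the row, retire $v_{2N}$ and label $i$, and rename *next* to $i$. After the $w$ rows, retire $s_j$ and the fillers. The rows $(m+1,i)$ are built last, one edge at a time. The ends of each edge are joined to label $i$ and then retired.

It remains to describe step 3. A ring is a cyclic sequence of thirteen independent sets, with consecutive sets completely joined. Build these sets in order, starting with $\{z\}$. Three work labels suffice: one for $z$, one for the previous set and one for the current set. Retire each set once both its neighboring sets have been joined to it.

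When the current set is a terminal, use the other two work labels to introduce its neighbor $x^*$ on the subdivided edge. Join $x^*$ to the terminal and to its other neighbor, which has its own cell label. Then retire $x^*$.

Every union adds a single vertex, and the number of labels is $w+4+7+5=w+16$. ∎

**Theorem 2.** *Fix $k\ge2$. The following statements hold for the maximum $k$-edge-colorable subgraph problem, even when a linear $h$-expression is given.*

1. *The problem is W[2]-hard with respect to $h$.*
2. *Unless ETH fails, it cannot be solved in time $f(h)\,n^{o(h)}$ for any computable function $f$.*
3. *Unless SETH fails, it cannot be solved in time $O(n^{h-16-\varepsilon})$ for any fixed $h\ge19$ and $\varepsilon>0$.*

*Proof.* Lemmas 4–6 reduce Problem 2 to our problem in polynomial time, with $h=w+16$.

Dominating Set with solution size $w$ is the case of Problem 2 in which every family consists of the closed neighborhoods of a graph. It is W[2]-hard with respect to $w$, and under ETH it has no algorithm with running time $f(w)$ times the input size to the power $o(w)$ [6, Chapters 13 and 14]. This proves the first two statements.

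For the third, let $w=h-16\ge3$ and assume without loss of generality that $\varepsilon\le1$. Take a CNF formula with $\nu$ variables and $m$ clauses. Add dummy variables and split the variables into $w$ groups of size $\lceil\nu/w\rceil$. For each assignment to group $i$, put the set of clauses that it satisfies into family $i$. The formula is satisfiable if and only if this instance of Problem 2 has a solution.

The resulting graph has $n=O(m2^{\nu/w})$ vertices and is built in time $\tilde O(n^2)$. An algorithm with running time $O(n^{w-\varepsilon})$ would thus decide satisfiability in time $2^{(1-\varepsilon/w)\nu}(m+\nu)^{O(1)}$, contradicting SETH. ∎

In particular, the entry left open in [1, Table 1] has a negative answer unless FPT = W[2].

## 7. Agents with restricted availability

Lemma 2 relies on the fact that any two slots can be exchanged. We now show that, without this symmetry, the exponent depends on $k$. For forests and $k=2$, such availability constraints appear in [1, Lemma 3].

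**Problem 3.** Given $G$, $k$ and a list $A(v)\subseteq[k]$ for each vertex $v$, find disjoint matchings $M_1,\dots,M_k$ of maximum total size such that $M_c$ covers only vertices $v$ with $c\in A(v)$.

**Theorem 3.** *Given an $h$-expression, Problem 3 can be solved in time $g(k)\,\tilde O(n^{kh+k+1})$ for a computable function $g$. Unless SETH fails, it cannot be solved in time $O(n^{k(h-27)-\varepsilon})$ for any fixed $k\ge2$, $h\ge29$ and $\varepsilon>0$, even when a linear $h$-expression is given.*

*Proof.* Lemma 1 preserves the vertices covered by each matching. So the optimum is the largest size of an admissible system that respects the lists.

Run the algorithm of Section 5 without the balance condition, allowing each vertex $v$ to request only colors in $A(v)$. All $kh$ loads now serve as counters, and the shape consists only of the multisets $\mathcal T_i$. There are at most $R^k$ counter vectors. At a union we use one polynomial variable per counter, and at a join we try all $(n+1)^k$ vectors $(q_c)$. The total time is $2^{O(hk^2\log k)}R^k\,\tilde O(n^{k+1})$. As in Theorem 1, this is at most $g(k)\,\tilde O(n^{kh+k+1})$.

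For the lower bound, let $w=h-27$. Build the graph $H$ of Section 6.1 from $kw$ families, indexed by the pairs $(i,c)\in[w]\times[k]$. Give color $c$ to the vertices in the carriers and boundary rows of family $(i,c)$. Give color 1 to all other vertices. The two ends of every edge have the same color, which we also assign to the edge.

If both edges $e,e'$ of a conflict have color 1, add a separate 4-cycle of color 2, with two adjacent edges $e_1,e_2$. Replace the conflict by $\{e,e_1\}$ and $\{e',e_2\}$. A perfect matching of the 4-cycle contains exactly one of $e_1,e_2$, so the instance is equivalent. Now the two edges of every conflict have different colors.

Subdivide the conflict edges as in Section 6.2, preserving colors. For each conflict, identify its two middle edges. The two merged vertices receive both colors as their list, and every other vertex receives its own color only.

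The vertices whose lists contain $c$ induce exactly the part of color $c$ of the subdivided graph. A solution has $\frac12\sum_v|A(v)|$ edges if and only if each $M_c$ is a perfect matching of this part. These matchings are disjoint exactly when no conflict has both middle edges used. By Lemma 4, this size is attainable if and only if the instance of Problem 2 has a solution.

For all $j,i$ and $c\ne d$, also join the exits of row $(j,(i,c))$ to the entries of row $(j+1,(i,d))$. These edges cannot be colored, since their ends have disjoint lists. However, they allow the $k$ families $(i,1),\dots,(i,k)$ to share one counter label.

Follow the construction of Lemma 6, without pendant vertices. For each $j$ and $i$, build the $k$ rows $(j,(i,c))$ consecutively, and only then retire label $i$ and rename *next* to $i$. Each original conflict contributes at most $4+2\cdot6=16$ new vertices, whose other neighbors all have cell labels. Sixteen work labels therefore suffice. We obtain a linear expression with $w+4+7+16=h$ labels.

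Finally, split the variables of a CNF formula into $kw\ge4$ groups. As in Theorem 2, an algorithm with running time $O(n^{kw-\varepsilon})$ contradicts SETH. ∎

## 8. Conclusion and future work

For every fixed $k\ge2$ and $h\ge19$, assuming SETH, the optimal exponent of the maximum $k$-edge-colorable subgraph problem on a given $h$-expression lies between $h-16$ and $h+2$. When agents have availability lists, the exponent is $kh\pm O(k)$ under the same assumptions. The difference comes from the possibility of exchanging slots, which makes an optimal solution balanced in all classes at once.

We have not optimized the additive constants. Two further questions remain.

**Question 1.** Can the exponent $2h+O(1)$ in Corollary 1 be reduced to $h+O(1)$ when no expression is given?

**Question 2.** Can the factor $2^{O(hk^2\log k)}$ in Theorem 1 be replaced by $2^{O(hk)}$?
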